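# Blind Source Separation—Minimax Efficiency and Stability of Fixed Estimating Functions Near the Gaussian

Claude

*Autonomous unpublished manuscript*

***Abstract*— An estimating function for blind source separation can be Fisher efficient at the source distribution for which it is designed. We determine how efficient a single such function can be over a set of distributions. Each of $m$ standardized sources belongs to a $D$-parameter linear family of smooth densities through the Gaussian, and all lie at the same small distance $\varepsilon$ from it. Let $\rho_m$ be the Radon–Hurwitz number of $\lfloor m/2\rfloor$. We prove the following.**

1) **The best worst-case efficiency of a regular $m\times m$ estimating function is $1/(2D)+O(\varepsilon)$ if $D\le\rho_m$, and $O(\varepsilon^2)$ otherwise.**
2) **If one function must also give a locally stable learning rule for all small $\varepsilon$, the limiting value $1/(2D)$ can be approached when $D\le\rho_m-1$. For larger $D$, the efficiency is $O(\varepsilon^2)$.**
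3) **For every $m\ge3$, a fixed memoryless rule has locally stable averaged dynamics whenever a certain non-Gaussianity index of each source is nonzero, whatever its sign. Here the sources need finite moments but need not be close to Gaussian.**

***Index Terms*— Blind source separation, estimating function, learning algorithm, minimax efficiency, orthogonal design, Radon–Hurwitz number.**

## I. Introduction

Amari and Cardoso [3] placed a large part of blind source separation within the theory of estimating functions. They showed that the simple form $\varphi(\boldsymbol y)\boldsymbol y^T$ is Fisher efficient when $\varphi$ matches the sources. They also showed that a nonsingular estimating function becomes a stable learning rule after multiplication by its inverse Jacobian. Both prescriptions use the unknown source distribution. This paper asks how much of them can be retained by a function that is fixed in advance.

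We first set up the question. The observation is $\boldsymbol x=A\boldsymbol s$, where $A$ is an invertible $m\times m$ matrix and $m\ge 2$. The sources $s_i$ are independent, with mean zero, variance one and, for convenience, finite moments of all orders. Observations are iid in time, and the output is $\boldsymbol y=W\boldsymbol x$. An *estimating function* is a square-integrable $m\times m$ matrix $F(\boldsymbol x,W)$ whose mean vanishes at $W=A^{-1}$ for every source distribution $r$. It defines an estimator through

$$\sum_{t=1}^n F\{\boldsymbol x(t),W\}=0 \tag{1.1}$$

and a learning rule

$$W_{t+1}=W_t-\eta_tF\{\boldsymbol x(t),W_t\}W_t. \tag{1.2}$$

Suppose that each source density has $D$ unknown shape parameters. How large a fraction of the Fisher information can one $F$ guarantee, and can (1.2) be stable at the same time?

The closest earlier results concern particular forms of $F$. Stability conditions for the standard rules are given in [4], [5], and recently in [7]. Mathis and Douglas [14] showed that no single nonlinearity in the natural gradient rule serves all non-Gaussian sources. Sources that defeat a fixed contrast are also exhibited in [11]. The usual remedy is to learn something about each source: a sign [13], a few coefficients [15], or the whole score function [6]. These results do not bound what an arbitrary fixed $F$ can achieve.

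Write $k=2^{4a+b}\times(\text{odd})$ with $0\le b\le3$. The Radon–Hurwitz number of $k$ is $\rho(k)=8a+2^b$. We put $\rho_m=\rho(\lfloor m/2\rfloor)$.

| $m$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 16, 17 | 32, 33 |
|---|---|---|---|---|---|---|
| $\rho_m$ | 1 | 2 | 1 | 4 | 8 | 9 |

Our results are listed below. The first three concern the limit described in Section II, in which $m$ is fixed and equally non-Gaussian sources approach the Gaussian.

1) The minimax efficiency over all regular estimating functions is exactly $1/(2D)$ for $D\le\rho_m$, and zero for $D>\rho_m$ (Theorem 2).
2) Requiring local stability lowers the threshold by exactly one (Theorem 5). Thus, for $D=1$, a fixed stable rule with positive limiting efficiency exists if and only if $m\equiv0,1\pmod4$.
3) Functions that treat each pair of outputs separately, including $\varphi(\boldsymbol y)\boldsymbol y^T$, have limiting worst-case efficiency zero for $D\ge2$ (Corollary 1).
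4) Local stability does not require knowing or estimating which sources are sub-Gaussian. For $m\equiv0,1\pmod4$, a fixed quartic rule is stable for all sources of nonzero kurtosis. For every $m\ge3$, an analogous rule is built from $\tanh$ (Theorems 3 and 4).

Several tools are borrowed. Worst-case efficiency is a classical robustness criterion [9], and the near-Gaussian regime of source separation was studied in [17]. Our constructions use orthogonal designs, familiar from space–time coding [18]. The impossibility results rest on Adams' theorem [1], [2], which was applied to the spectra of matrix pencils in [8].

## II. Efficiency Over a Family of Sources

### A. Efficiency and Stability

Fix $A$, and use the local coordinates $W=(I+\Delta)A^{-1}$. Put $f(\boldsymbol s)=F(A\boldsymbol s,A^{-1})$, and let $\Sigma$ be the covariance matrix of its $m^2$ entries. Let $K$ be the derivative of $\Delta\mapsto E[F(\boldsymbol x,W)]$ at $\Delta=0$, a linear operator on $m\times m$ matrices.

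When $K$ is nonsingular, the asymptotic covariance associated with (1.1) is $V/n$, where $V=K^{-1}\Sigma K^{-T}$. The averaged form of (1.2) has linearization $\dot\Delta=-K\Delta$. We call $F$ *stable* at $r$ if every eigenvalue of $K$ has positive real part.

For smooth positive densities $r_i$, put $\psi_i=-r_i'/r_i$ and

$$U_\Delta=\sum_{i,j}\Delta_{ij}\{\psi_i(s_i)s_j-\delta_{ij}\}.$$

Differentiating the unbiasedness condition under the integral sign gives

$$K\Delta=E[f\,U_\Delta]. \tag{2.1}$$

We call $F$ *regular* if (2.1) holds on the family (2.4) below, and we consider only regular functions. Our constructions are smooth functions of $\boldsymbol y$ that, with their gradients, grow polynomially. They are regular by integration by parts.

By [3, Theorem 1], the off-diagonal efficient scores are $\psi_i(s_i)s_j$, up to sign. The diagonal ones are the projections of $\psi_i(s_i)s_i-1$ on the span of $s_i$ and $s_i^2-1$. With $J_i=E[\psi_i^2]$, the efficient information is therefore the quadratic form

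$$G(\Delta)=\sum_{i<j}\big\{(\Delta_{ij}+\Delta_{ji})^2+(J_i-1)\Delta_{ij}^2+(J_j-1)\Delta_{ji}^2\big\}+\sum_i\frac{4\Delta_{ii}^2}{E[s_i^4]-E[s_i^3]^2-1}. \tag{2.2}$$

The *efficiency* $\operatorname{eff}(F,r)$ is the largest $c$ for which $V\le c^{-1}G^{-1}$ in the matrix order. It is zero if $K$ is singular. Let $\mathcal F$ be the linear span of the entries of $f$, and let $P_r$ be the orthogonal projection on $\mathcal F$ in $L^2(r)$. By (2.1), in both cases,

$$\operatorname{eff}(F,r)=\min_{\Delta\ne0}\frac{\|P_rU_\Delta\|_r^2}{G(\Delta)}. \tag{2.3}$$

### B. Sources Near the Gaussian

Let $\gamma$ be the standard Gaussian density, and let $E_0$ denote Gaussian expectation. Consider the densities

$$r_i(s)=\gamma(s)\{1+\tau_i\cdot u(s)\},\qquad \tau_i\in\mathbb R^D\ \text{small}. \tag{2.4}$$

The components of $u=(u_1,\dots,u_D)^T$ are smooth and are bounded together with their derivatives. They are linearly independent and orthogonal to $1,s,s^2$ under $\gamma$, and are otherwise arbitrary. After a linear change of the parameter,

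$$E_0[u'u'^T]=I,\qquad E_0[u']=E_0[s\,u']=0, \tag{2.5}$$

where the last two identities follow by integration by parts. We then have

$$\psi_i=s-\frac{\tau_i\cdot u'}{1+\tau_i\cdot u},\qquad J_i-1=|\tau_i|^2\{1+O(|\tau_i|)\}. \tag{2.6}$$

Thus $|\tau_i|$ measures non-Gaussianity in terms of Fisher information. The denominator in (2.6) cancels against the density in (2.1), so $K$ is a polynomial in $(\tau_1,\dots,\tau_m)$.

Let $\mathcal R_\varepsilon$ consist of the source distributions with $\tau_i=\varepsilon\xi_i$, where $\xi_1,\dots,\xi_m$ are arbitrary unit vectors. Define

$$e_\varepsilon(F)=\inf_{r\in\mathcal R_\varepsilon}\operatorname{eff}(F,r),\qquad e(F)=\lim_{\varepsilon\to0}e_\varepsilon(F).$$

The limit exists by Lemma 1 below. Section IV-B explains why the sizes $|\tau_i|$ must be tied together.

### C. Limiting Geometry

Norms of functions without a subscript refer to the $m$-dimensional standard Gaussian, and $P$ is the corresponding projection on $\mathcal F$. Put $N=m(m-1)/2$.

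Let $\mathcal Q$ be the space of functions $Q_S=\boldsymbol s^TS\boldsymbol s-\operatorname{tr}S$ with $S$ symmetric. Its dimension is $m^2-N$, and $\|Q_S\|^2=2\operatorname{tr}S^2$. By (2.5), the $2DN$ functions

$$b_{ijd}=u_d'(s_i)s_j,\qquad i\ne j,\quad 1\le d\le D,$$

are orthonormal and orthogonal to $\mathcal Q$. For a skew-symmetric matrix $\Omega$, put

$$T(\xi,\Omega)=-\sum_{i\ne j}\sum_d\Omega_{ij}\,\xi_{id}\,b_{ijd}.$$

Then $\|T\|^2=2\sum_{i<j}\Omega_{ij}^2$. Finally, let $c(F,\xi)$ be the minimum of $\|Pw\|/\|w\|$ over all nonzero $w=Q_S+T(\xi,\Omega)$.

*Lemma 1:* For the distribution $r$ with $\tau_i=\varepsilon\xi_i$,

$$\operatorname{eff}(F,r)^{1/2}=c(F,\xi)+O(\varepsilon),$$

uniformly in $F$ and $\xi$. Consequently, $e(F)=\min_\xi c(F,\xi)^2$, and $e_\varepsilon(F)^{1/2}=e(F)^{1/2}+O(\varepsilon)$ uniformly in $F$.

*Proof:* Write $\Delta=S+\Omega/\varepsilon$ and $w=Q_S+T(\xi,\Omega)$. Since $\boldsymbol s^T\Omega\boldsymbol s=0$, equations (2.2) and (2.6) give

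$$\|U_\Delta-w\|=O(\varepsilon)\|w\|,\qquad G(\Delta)=\{1+O(\varepsilon)\}\|w\|^2.$$

The ratio of $r$ to the Gaussian density is $1+O(\varepsilon)$, uniformly in $\boldsymbol s$. Hence $|E[hg]-E_0[hg]|\le O(\varepsilon)\|h\|\|g\|$ for all square-integrable $h$ and $g$. It follows that

$$\|P_rU_\Delta\|_r=\sup_{0\ne h\in\mathcal F}\frac{E[hU_\Delta]}{\|h\|_r}=\|Pw\|+O(\varepsilon)\|w\|.$$

None of the constants involves $F$. Substitution in (2.3) completes the proof. ∎

## III. Estimating Functions From Orthogonal Designs

### A. Radon–Hurwitz Numbers

We use two classical facts.

*Fact 1 (Hurwitz–Radon [16]):* If $D\le\rho(k)$, there are real $k\times k$ matrices $C_1,\dots,C_D$ such that $C(a)=\sum_da_dC_d$ satisfies $C(a)^TC(a)=|a|^2I$ for all $a\in\mathbb R^D$. If $D\le\rho(k)-1$, they can all be chosen skew-symmetric. We call $C$ an orthogonal design.

*Fact 2 (Adams–Lax–Phillips [1], [2]):* If a real $k\times k$ matrix $B(a)$ depends linearly on $a\in\mathbb R^D$ and is nonsingular for all $a\ne0$, then $D\le\rho(k)$.

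Put $\ell=\lfloor m/2\rfloor$. Since $N$ is an odd multiple of $\ell$,

$$\rho(N)=\rho(\ell)=\rho_m. \tag{3.1}$$

We will apply Fact 1 with $k=\ell$ and Fact 2 with $k=N$. Identity (3.1) is what makes the constructions meet the bounds.

### B. Construction

We assign each unordered pair of outputs to one of its two members. Let $O_i$ be the list of partners in the pairs assigned to $i$.

- If $m=2\ell+1$, label the outputs modulo $m$, and take $O_i=(i+1,\dots,i+\ell)$.
- If $m=2\ell$, label one output $\infty$ and the others modulo $m-1$. Take $O_i=(i+1,\dots,i+\ell-1,\infty)$ for $i\ne\infty$.

An index other than $\infty$ is called *active*. Every pair occurs exactly once, and every active index has exactly $\ell$ partners. For an active $i$ and an $m\times m$ matrix $M$, define the $\ell$-vectors

$$\boldsymbol y_{(i)}=(y_j)_{j\in O_i},\qquad M_i^{\to}=(M_{ij})_{j\in O_i},\qquad M_i^{+}=(M_{ij}+M_{ji})_{j\in O_i}.$$

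The vectors $M_i^\to$ and $M_i^+$, together with the diagonal, are linear coordinates of $M$.

Let $C$ be an $\ell\times\ell$ orthogonal design. Let $\varphi,\chi:\mathbb R\to\mathbb R^D$ be smooth, with derivatives of polynomial growth. Define $F$ by

$$F_{ii}=y_i^2-1,\qquad F_i^\to=C\{\varphi(y_i)\}\,\boldsymbol y_{(i)},\qquad F_i^+=y_i\boldsymbol y_{(i)}+C\{\chi(y_i)\}\,\boldsymbol y_{(i)}. \tag{3.2}$$

This is an estimating function because the sources are independent and standardized. Introduce the $D$-vectors

$$\kappa_i(\varphi)=E[\varphi'(s_i)-s_i\varphi(s_i)],\qquad\beta_i(\varphi)=E[s_i\varphi(s_i)].$$

*Lemma 2:* In the coordinates $a_i=\Delta_i^\to$, $z_i=\Delta_i^+$, and $\Delta_{ii}$, the operator $K$ of (3.2) is block diagonal. It multiplies $\Delta_{ii}$ by 2, and it acts on $(a_i,z_i)$ by

$$K_i=\begin{bmatrix}C\{\kappa_i(\varphi)\}&C\{\beta_i(\varphi)\}\\ C\{\kappa_i(\chi)\}&I+C\{\beta_i(\chi)\}\end{bmatrix}. \tag{3.3}$$

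*Proof:* Substitute $\boldsymbol y=\boldsymbol s+\Delta\boldsymbol s$. For $j\ne i$, independence shows that the part of $E[\varphi(y_i)y_j]$ linear in $\Delta$ is

$$E[\varphi'(s_i)]\Delta_{ij}+E[s_i\varphi(s_i)]\Delta_{ji}=\kappa_i(\varphi)\Delta_{ij}+\beta_i(\varphi)(\Delta_{ij}+\Delta_{ji}).$$

The linear part of $E[y_iy_j]$ is $\Delta_{ij}+\Delta_{ji}$, also for $i=j$. The linearity of $C$ now gives (3.3). ∎

*Theorem 1:* Let $D\le\rho_m$ and $\chi=0$. For arbitrary sources, $K$ is nonsingular if and only if $\kappa_i(\varphi)\ne0$ for every active $i$. In that case, the block of $V$ belonging to $a_i$ is

$$\frac{E|\varphi(s_i)|^2-|\beta_i(\varphi)|^2}{|\kappa_i(\varphi)|^2}\,I. \tag{3.4}$$

*Proof:* The matrix (3.3) is block triangular, and $C(a)$ is invertible exactly when $a\ne0$. The $a_i$ component of $K^{-1}f$ is

$$C(\kappa_i)^{-1}C\{\varphi(s_i)-\beta_is_i\}\,\boldsymbol s_{(i)}.$$

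The vector $\boldsymbol s_{(i)}$ is independent of $s_i$ and has identity covariance. This gives (3.4). ∎

For $D=1$, (3.4) is the known one-unit variance [10]. The design extends it to vector-valued $\varphi$ without adding any equation.

For example, take $m=4$ and $\varphi(s)=(s^2,s^3)^T$. The equations are then whitening together with the three complex equations

$$\sum_t\{y_i^2+\sqrt{-1}\,y_i^3\}\{y_{i+1}+\sqrt{-1}\,y_\infty\}=0,\qquad i \bmod 3.$$

Their operator $K$ is nonsingular whenever each source has nonzero skewness or nonzero kurtosis.

## IV. Minimax Efficiency

### A. The Exact Value

For $D\le\rho_m$, let $F^\circ$ be the function (3.2) with $\varphi=u'$ and $\chi=0$.

*Theorem 2:* Fix $m\ge2$ and a family (2.4). As $\varepsilon\to0$,

$$\sup_Fe_\varepsilon(F)=\begin{cases}\dfrac1{2D}+O(\varepsilon),&D\le\rho_m,\\[2mm] O(\varepsilon^2),&D>\rho_m.\end{cases}$$

The supremum is over all regular estimating functions, which may depend on $\varepsilon$. In the first case, $e(F^\circ)=1/(2D)$.

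*Proof:* By the uniformity in Lemma 1, it suffices to prove three statements: $e(F)\le1/(2D)$ for every $F$; $e(F)>0$ forces $D\le\rho_m$; and $e(F^\circ)=1/(2D)$.

Suppose that $e(F)>0$. Then $P$ is injective on $\mathcal Q$. Let $\mathcal H$ be the orthogonal complement of $P\mathcal Q$ in $\mathcal F$. Since $\dim\mathcal F\le m^2$, we have $\dim\mathcal H\le N$. Given $T=T(\xi,\Omega)$, choose $Q\in\mathcal Q$ so that $PQ$ cancels the component of $PT$ in $P\mathcal Q$. Then

$$\|P_{\mathcal H}T\|^2=\|P(Q+T)\|^2\ge e(F)\|Q+T\|^2\ge e(F)\|T\|^2. \tag{4.1}$$

For the first statement, take $\Omega_{ij}=-\Omega_{ji}=1$, with all other entries zero. Average (4.1) over independent uniformly distributed unit vectors $\xi_i$ and $\xi_j$. This gives

$$2e(F)\le\frac1D\sum_d\big(\|P_{\mathcal H}b_{ijd}\|^2+\|P_{\mathcal H}b_{jid}\|^2\big).$$

Now sum over the $N$ pairs. Since the $b_{ijd}$ are orthonormal, the sum of all $\|P_{\mathcal H}b_{ijd}\|^2$ is at most $\dim\mathcal H\le N$. Hence $e(F)\le1/(2D)$.

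For the second statement, take $\xi_1=\dots=\xi_m=\zeta$. The map $\Omega\mapsto P_{\mathcal H}T(\xi,\Omega)$ depends linearly on $\zeta\in\mathbb R^D$. By (4.1) and homogeneity, it is injective for all $\zeta\ne0$. Its domain has dimension $N$, and its target has dimension at most $N$. It is thus a nonsingular $N\times N$ matrix. Fact 2 and (3.1) give $D\le\rho_m$.

For the third statement, the entries of $F^\circ$ span $\mathcal Q$ together with the components of

$$h_i=\sum_dC_d\,(b_{ijd})_{j\in O_i},\qquad i\text{ active}.$$

These are orthogonal to $\mathcal Q$, and

$$E_0[h_ih_k^T]=D\,\delta_{ik}I,\qquad E_0[h_iT]=-C(\xi_i)\Omega_i^\to.$$

Since $C(\xi_i)$ is orthogonal, $\|PT\|^2=D^{-1}\sum_i|\Omega_i^\to|^2=\|T\|^2/(2D)$. Therefore

$$\|P(Q+T)\|^2=\|Q\|^2+\|T\|^2/(2D),$$

and $c(F^\circ,\xi)^2=1/(2D)$ for every $\xi$. ∎

The upper bounds apply to any class of sources that contains $\mathcal R_\varepsilon$. They allow $F$ to be nonequivariant and to involve any number of outputs in each entry.

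### B. Dependence on the Criterion

Some relation between the sizes $|\tau_i|$ is necessary, because otherwise the worst-case efficiency is zero for every $F$. To see this, we may assume that the entries of $f$ are linearly independent, since $K$ is otherwise singular. Then $\Sigma$ is bounded above and below on the family. From $K^T\Sigma^{-1}K\ge\operatorname{eff}(F,r)\,G$, we obtain

$$(\det K)^2\ge\operatorname{eff}(F,r)^{m^2}\det\Sigma\,\det G. \tag{4.2}$$

Fix nonzero $\tau_3,\dots,\tau_m$. The polynomial $\det K$ vanishes at $\tau_1=\tau_2=0$, where rotation of the first two sources has zero score. Because $2D\ge2$, it vanishes to second order along some line through that point. On the other hand, $\det G$ is of exact order $|\tau_1|^2+|\tau_2|^2$. By (4.2), the efficiency tends to zero along this line.

A logarithmic limit on $D$ remains when the matrix order is replaced by the total mean square error.

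*Proposition 1:* Let $F$ be independent of $\varepsilon$. If $\operatorname{tr}V/\operatorname{tr}G^{-1}$ is bounded on $\mathcal R_\varepsilon$ uniformly for small $\varepsilon$, then $D\le4\log_2m+2$.

*Proof:* Take all $\tau_i=\varepsilon\zeta$, and expand

$$K(\varepsilon)=K_0+\varepsilon K_1(\zeta)+O(\varepsilon^2). \tag{4.3}$$

Here $K_1$ is linear in $\zeta$. By (2.1), $K_0$ annihilates all skew-symmetric matrices, so $k=\dim\ker K_0$ satisfies $N\le k\le m^2$.

Since $\operatorname{tr}G^{-1}=O(\varepsilon^{-2})$ and $\Sigma$ is bounded below, we have $\|K(\varepsilon)^{-1}\|=O(\varepsilon^{-1})$ for $|\zeta|=1$. If $K_1(\zeta)v=K_0v'$ for some $v'$ and some nonzero $v\in\ker K_0$, then $K(\varepsilon)(v-\varepsilon v')=O(\varepsilon^2)$, a contradiction. Thus $K_1(\zeta)$ induces an isomorphism from the kernel of $K_0$ to its cokernel. Fact 2 gives $D\le\rho(k)\le2\log_2k+2$. ∎

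## V. Learning Algorithm

### A. Stability Without Knowledge of Signs

In the standard rules, the sign of a non-Gaussianity index decides whether a separating point attracts or repels. With a skew-symmetric design, the sign only decides the direction in which the error rotates. Damping can then be supplied through a coupling to the decorrelation equations. The principle that rotation spreads a partial damping to all variables is familiar from hypocoercivity [19].

*Theorem 3:* Let $D\le\rho_m-1$, and use a skew-symmetric design in (3.2). Suppose that, for some $\theta>0$,

$$\kappa_i(\chi)=\theta\beta_i(\varphi)\quad\text{for all active }i. \tag{5.1}$$

Then $F$ is stable if and only if $\beta_i(\varphi)\ne0$ for every active $i$.

*Proof:* Let $(a,z)$ be a complex eigenvector of (3.3) with eigenvalue $\lambda$, and put $B=C\{\beta_i(\varphi)\}$. Multiply the two block rows by $\theta a^*$ and $z^*$, and add. We obtain

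$$\lambda(\theta|a|^2+|z|^2)=|z|^2+\theta a^*C\{\kappa_i(\varphi)\}a+z^*C\{\beta_i(\chi)\}z+\theta(a^*Bz+z^*Ba).$$

By skew-symmetry, all terms on the right after the first are purely imaginary. Hence $\operatorname{Re}\lambda>0$ unless $z=0$. If $z=0$, the second block row gives $Ba=0$, which is impossible when $\beta_i(\varphi)\ne0$.

Conversely, if $\beta_i(\varphi)=0$, the skew-symmetric block $C\{\kappa_i(\varphi)\}$ splits off, and its eigenvalues have zero real part. ∎

Condition (5.1) can be met without knowing the sources. It holds for all of them if $\chi$ solves Stein's equation

$$\chi'(s)-s\chi(s)=\theta\,s\varphi(s). \tag{5.2}$$

There is also a polynomial solution of (5.1). Let $m\equiv0,1\pmod4$, so that $\ell$ is even, and let $C_1$ be a skew-symmetric orthogonal matrix. Take $\varphi(s)=s^3-3s$ and $\chi=-\varphi$. Then (3.2) becomes

$$F_{ii}=y_i^2-1,\qquad F_i^\to=(y_i^3-3y_i)\,C_1\boldsymbol y_{(i)},\qquad F_i^+=y_i\boldsymbol y_{(i)}-F_i^\to. \tag{5.3}$$

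Here $\kappa_i(\chi)=\beta_i(\varphi)=k_i$, where $k_i=E[s_i^4]-3$ is the kurtosis. The eigenvalues of (3.3) are

$$\tfrac12\pm\sqrt{\tfrac14-k_i^2}\ \pm\ \sqrt{-1}\,k_i.$$

Thus (5.3) is stable for every combination of positive and negative kurtoses.

### B. A Rule for Every $m\ge3$

Terms involving three outputs are among those that [3] discards on grounds of efficiency. They allow us to remove the arithmetic restriction on $m$ when only stability is required.

For $m\ge3$, define $\sigma(i,i+k)=\{i+k,i+2k\}$, with the modular labels of Section III-B. For even $m$, also define $\sigma(i,\infty)=\{i+1,\infty\}$. Then $\sigma$ maps the set of all $(i,j)$ with $j\in O_i$ bijectively onto the unordered pairs, and $i\notin\sigma(i,j)$.

Let $\boldsymbol p_i$ and $M_i^\sigma$ be the $\ell$-vectors with components $y_ay_b$ and $M_{ab}+M_{ba}$, respectively, where $\{a,b\}=\sigma(i,j)$ and $j\in O_i$. With $g(s)=\varphi'(s)-s\varphi(s)$, define the estimating function

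$$F_{ii}=y_i^2-1,\qquad F_i^\to=-C\{g(y_i)\}^T\boldsymbol p_i,\qquad F_i^\sigma=\boldsymbol p_i+C\{\varphi(y_i)\}\,\boldsymbol y_{(i)}. \tag{5.4}$$

*Theorem 4:* Let $m\ge3$ and $D\le\rho_m$, and suppose that $|\varphi(s)|<1$ for all $s$. Then (5.4) is stable whenever $\kappa_i(\varphi)\ne0$ for every active $i$.

*Proof:* Put $v_i=\Delta_i^\sigma$, and keep $a_i$ and $z_i$ as in Lemma 2. For distinct $i,a,b$, the linear part of $E[g(y_i)y_ay_b]$ is $\kappa_i(\Delta_{ab}+\Delta_{ba})$. Hence $K$ doubles the diagonal and acts on the other coordinates by

$$(K\Delta)_i^\to=-C(\kappa_i)^Tv_i,\qquad (K\Delta)_i^\sigma=v_i+C(\kappa_i)a_i+C(\beta_i)z_i. \tag{5.5}$$

The stacked vector $z$ is a permutation of the stacked vector $v$. Also, $|\beta_i|<E|s_i|\le1$.

Let $(a,v)$ be an eigenvector with eigenvalue $\lambda$, and take the inner product of (5.5) with it. The two terms containing $\kappa_i$ have a purely imaginary sum. Therefore

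$$(\operatorname{Re}\lambda)(|a|^2+|v|^2)\ge(1-\max_i|\beta_i|)\,|v|^2.$$

If $v=0$, then $z=0$, and the second equation in (5.5) gives $a=0$. Thus $v\ne0$, and $\operatorname{Re}\lambda>0$. ∎

In particular, take $D=1$, $C_1=I$, and $\varphi=\tanh$. For every $m\ge3$, this gives a fixed equivariant rule that is stable whenever $E[1-\tanh^2s_i-s_i\tanh s_i]\ne0$ for each source.

### C. The Cost of Stability

Call $F$ *stable on the family* if it does not depend on $\varepsilon$ and is stable at every $r\in\mathcal R_\varepsilon$ for all sufficiently small $\varepsilon>0$.

*Theorem 5:* Fix $m\ge2$ and a family (2.4).

1) If $D\le\rho_m-1$, the supremum of $e(F)$ over regular functions that are stable on the family is $1/(2D)$.
2) If $D\ge\rho_m$, every regular function that is stable on the family has $e_\varepsilon(F)=O(\varepsilon^2)$.
3) If $D=\rho_m$ and $m\ge3$, some function that is stable on the family has $e_\varepsilon(F)$ of exact order $\varepsilon^2$.

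*Proof of 1):* The upper bound is in Theorem 2. To approach it, use a skew-symmetric design in (3.2), with

$$\varphi=u'+\delta\,s\,u,\qquad\chi(s)=\frac{\theta}{\gamma(s)}\int_{-\infty}^sv\,\varphi(v)\gamma(v)\,dv.$$

This $\chi$ solves (5.2). Since $E_0[s\varphi]=0$, both $\chi$ and $\chi'$ have polynomial growth. Moreover,

$$\beta_i(\varphi)=\big(E_0[s\,u'u^T]+\delta E_0[s^2uu^T]\big)\tau_i.$$

The second matrix is positive definite, so the matrix in parentheses is nonsingular for all small $\delta>0$. By Theorem 3, $F$ is stable on the family.

As $\delta,\theta\to0$, the entries of $F$ converge in Gaussian mean square to those of $F^\circ$, which are linearly independent. The projections $P$ therefore converge in operator norm. Lemma 1 gives $e(F)\to e(F^\circ)=1/(2D)$.

*Proof of 2):* By Lemma 1, it suffices to show that stability and $e(F)>0$ together imply $D+1\le\rho_m$.

Fix a unit vector $\zeta$, and consider the polynomial matrix $K(\varepsilon)$ in (4.3). It is stable for small $\varepsilon\neq0$ of either sign. Let $p\ge N$ be the algebraic multiplicity of the eigenvalue zero of $K_0$. Since $\det G$ is of exact order $\varepsilon^{2N}$, (4.2) shows that the $p$ eigenvalues of $K(\varepsilon)$ tending to zero satisfy

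$$|\lambda_1(\varepsilon)\cdots\lambda_p(\varepsilon)|\ge c\,|\varepsilon|^N \tag{5.6}$$

for some $c>0$.

We first prove that $p=N$. Each of these eigenvalues has a convergent Puiseux expansion $b\varepsilon^\nu+\cdots$ with $b\ne0$ and $\nu>0$. Its analytic continuations around $\varepsilon=0$ are again eigenvalues [12, Ch. II, §1]. Continue it to $\arg\varepsilon=k\pi$, where $k=0,1,2,\dots$. This gives an eigenvalue of one of the two stable matrices $K(\pm|\varepsilon|)$, with argument

$$\arg b+k\pi\nu+o(1).$$

If $\nu<1$, these angles advance in steps smaller than $\pi$. One of them then points into the open left half-plane, contradicting stability. Hence every $\lambda_j(\varepsilon)$ is $O(\varepsilon)$, and (5.6) forces $p=N$.

The eigenvalue zero of $K_0$ is therefore semisimple, and its eigenspace consists of the skew-symmetric matrices. Let $\Pi$ be its spectral projection, which is real and does not depend on $\zeta$. Let $B(\zeta)$ be the restriction of $\Pi K_1(\zeta)$ to that eigenspace. This is a real $N\times N$ matrix, linear in $\zeta$.

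For a semisimple eigenvalue, first-order perturbation theory gives $\lambda_j(\varepsilon)=\varepsilon\mu_j+o(\varepsilon)$, where the $\mu_j$ are the eigenvalues of $B(\zeta)$ [12, Ch. II, §2.3]. Stability for both signs of $\varepsilon$ gives $\operatorname{Re}\mu_j=0$, and (5.6) gives $\mu_j\ne0$. Thus $B(\zeta)$ has no real eigenvalue for any $\zeta\ne0$.

Consequently, $\alpha I+B(\zeta)$ is nonsingular for every nonzero $(\alpha,\zeta)\in\mathbb R^{D+1}$. Fact 2 and (3.1) give $D+1\le\rho_m$.

*Proof of 3):* Use (5.4) with $\varphi=\delta u'$, where $\delta>0$ is so small that $|\varphi|<1$. Integration by parts and (2.5) give $\kappa_i=-\delta\tau_i$. By Theorem 4, $F$ is stable on the family.

Suppose that $|K\Delta|=1$. Then (5.5) gives $|v|=O(\varepsilon^{-1})$ and $|a|=O(\varepsilon^{-2})$, and the diagonal of $\Delta$ is bounded. By (2.2), $G(\Delta)=O(\varepsilon^{-2})$. Since $\Sigma$ is bounded, $(K\Delta)^T\Sigma^{-1}K\Delta$ is bounded below by a positive constant. Hence $e_\varepsilon(F)\ge c\,\varepsilon^2$ for some $c>0$, and part 2) gives the matching upper bound. ∎

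### D. Comparison With the Usual Functions

Call $F$ *pairwise* if each entry $F_{ij}$ is a function of $y_i$ and $y_j$ only. This class contains the off-diagonal forms $\varphi(\boldsymbol y)\boldsymbol y^T$ and $\varphi(\boldsymbol y)\psi(\boldsymbol y)^T$, and the whitening rule of [5] in its unnormalized form.

*Corollary 1:* For every $m\ge2$, a regular pairwise function has $e(F)=0$ if $D\ge2$. If it is stable on the family, it has $e(F)=0$ for every $D\ge1$.

*Proof:* The four entries with indices in $\{1,2\}$ form an estimating function $\tilde F$ for two sources. By (2.1) and independence, their rows of $K$ involve only the corresponding four entries of $\Delta$. Thus $K$ is block triangular, and stability of $F$ implies stability of $\tilde F$.

When $K$ is nonsingular, the covariance matrix of $\tilde F$'s estimator is a principal block of $V$. Since $G$ is block diagonal, $e(F)\le e(\tilde F)$. Now apply Theorems 2 and 5 with $m=2$, for which $\rho_2=1$. ∎

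The optimality of $\varphi(\boldsymbol y)\boldsymbol y^T$ in [3] must therefore be read one source distribution at a time. For $2\le D\le\rho_m$, the worst-case efficiency of $F^\circ$ exceeds that of every function of this form by a factor that diverges as $\varepsilon\to0$. The off-diagonal entries of $F^\circ$ still lie in the admissible span of [3]. The gain comes from combining different pairs of outputs in one equation.

## VI. Conclusions

For equally non-Gaussian sources approaching the Gaussian within a linear family, we have found the exact minimax efficiency of estimating functions. It is $1/(2D)$ up to a Radon–Hurwitz threshold and zero beyond it. Requiring a stable learning rule lowers the threshold by one, to the number of independent vector fields on the sphere $S^{N-1}$. We have also given fixed rules whose local stability does not depend on the signs of the source statistics, and these apply far from the Gaussian.

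The bounds concern systems of $m^2$ fixed equations. They do not restrict methods that adapt their nonlinearities to the data [6], [15], and so they measure what such adaptation gains. The stability results are local and concern the averaged dynamics. The damping can be weak, of order $k_i^2$ in (5.3), and we make no claim about global convergence or speed at a finite step size.
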